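# Closing Gaps with Little Primer: Tight Bounds on Cost and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Beigel et al. showed that the reacting pairs among $n$ primers can be found with $O(n\log n)$ multiplex PCR tests in a constant number of rounds. Their procedure consumes on the order of $n^{3/2}\log n$ aliquots, one for each primer in each tube. Assuming error-free tests, we determine up to constant factors how far a randomized procedure can lower this amount. In $r$ rounds the optimal expected consumption is $\Theta(n^{3/2}\log^{(r)}n)$ if the procedure may fail with probability $1/3$, where $\log^{(r)}$ is the $r$-fold logarithm. If it may never fail and $r\ge2$, the optimum is $\Theta(n^{3/2}\log^{(r-1)}n)$. Thus $\log^*n\pm O(1)$ rounds are necessary and sufficient to reach the overall minimum $\Theta(n^{3/2})$. The same bounds hold, with $n^{1+\alpha/2}$ in place of $n^{3/2}$, when a tube of $t$ primers costs $t^\alpha$ for any fixed $0<\alpha<2$.

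## 1. Introduction

Shotgun sequencing leaves a genome in pieces whose order is unknown. To recover the order, one designs a primer at each end of each piece and asks which pairs of primers face each other across a gap. Multiplex PCR [12] examines many pairs at once, because a tube of primers reacts when it contains at least one such pair.

Beigel, Alon, Apaydin, Fortnow and Kasif [3] formulated this as the problem of learning a hidden matching. Their Algorithm Match makes about $0.72\,n\log n$ tests in seven rounds, against a lower bound of $0.5\,n\log n-O(n)$. Alon, Beigel, Kasif, Rudich and Sudakov [2] then obtained $O(n\log n)$ tests in one randomized round. If only tubes are counted, further rounds can therefore save at most a constant factor.

However, a typical tube in these procedures holds about $\sqrt n$ primers, so they use on the order of $n^{3/2}\log n$ aliquots in all. Mixing pools in advance, as described in [3], saves pipetting operations but does not change the amount of primer that reaches the tubes. Standard recursive halving of pools removes the logarithmic factor, but takes on the order of $\log n$ rounds.

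In this paper we find the whole trade-off between consumption and rounds. Each additional round replaces the logarithmic factor by its own logarithm, and no procedure does better. Insisting on a correct answer costs exactly one round. As a by-product, seven rounds suffice for a procedure that is always correct and uses, in expectation, $(0.5+o(1))\,n\log n$ tests and $O(n^{3/2}\log^{(5)}n)$ aliquots. This improves on Algorithm Match in both measures and removes the excess in its constant $0.72$, about which [3] asks.

We use the cost model of Dell, Lapinskas and Meeks [4], in which a query of size $t$ costs $t^\alpha$. They study approximate counting of edges. Work on learning graphs in few rounds, such as [1, 2, 8, 11], counts queries regardless of their size. Limits on the use of each sample have been studied in ordinary group testing [5]. We know of no earlier trade-off between rounds and size-dependent cost for learning a matching. A trade-off of the same shape is known for the communication complexity of sparse set disjointness [10]. We credit the techniques we borrow where they are used.

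All logarithms are binary except $\ln$. We put $\log^{(0)}n=n$ and $\log^{(r)}n=\max\{1,\log\log^{(r-1)}n\}$. The least $r$ with $\log^{(r)}n=1$ is $\log^*n$.

## 2. Learning a Matching When Large Tests Cost More

There are $n$ chemicals, with $n$ even. Certain disjoint pairs, called *matches*, react. We must find all of them. A *test* is a set $T$ of chemicals. It is *positive* if it contains a match and *negative* otherwise. The tests of a round may depend on the answers from earlier rounds.

Fix $0<\alpha<2$ and write $\beta=\alpha/2$. The *work* of a run is its number of tests, and its *cost* is $\sum_T|T|^\alpha$. For $\alpha=1$ the cost is the number of aliquots. The work and cost of a randomized algorithm are expected values, maximized over all matchings.

A *bounded-error* algorithm is correct with probability at least $2/3$ on every matching. A *zero-error* algorithm is always correct. Throughout, $n$ is sufficiently large and constants depend only on $\alpha$. In particular, $r$ may grow with $n$.

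**Theorem 1.** *For $r\ge1$, the least cost of a bounded-error $r$-round algorithm is $\Theta(n^{1+\beta}\log^{(r)}n)$. The upper bound is attained with $O(n\log n)$ work and error probability $O(1/n)$. The lower bound holds even for perfect matchings between two known halves of the chemicals.*

**Theorem 2.** *For $r\ge2$, the least cost of a zero-error $r$-round algorithm is $\Theta(n^{1+\beta}\log^{(r-1)}n)$. The upper bound is attained with $O(n\log n)$ work. The lower bound holds even for matchings, not necessarily perfect, between two known halves.*

**Theorem 3.** *For $r\ge5$, there is a zero-error $r$-round algorithm with work $0.5\,n\log n+O(n\log\log n)$ and cost $O(n^{1+\beta}\log^{(r-2)}n)$.*

The trade-off disappears at both ends of the range of $\alpha$. For $\alpha=0$, one bounded-error round already achieves the optimal order $n\log n$ [2]. For $\alpha=2$, testing every pair costs $O(n^2)$ in one round.

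## 3. A Parallel Algorithm of Low Cost

The algorithm confines each match to a pair of small cells. Later tests can then be smaller, so we can afford many more of them and shrink the cells much further.

Add inert dummy chemicals until the total is a power of four, $N<4n$. Arrange the chemicals in $N$ positions uniformly at random.

Let $f(b)=\lceil(4/\alpha)\log b\rceil$, and choose a constant $b^*$ such that $8\le f(b)\le b/2$ for all $b\ge b^*$. Starting from $\frac12\log N$, apply $f$ repeatedly until there are $r$ terms or the latest term is below $b^*$. Write the terms in increasing order as $b_1<\dots<b_q$, so $q\le r$, and put $B_i=2^{b_i}$. Then

$$8\le b_1=O(\log^{(r)}n),\qquad b_{i-1}\le b_i/2,\qquad B_{i-1}^{\alpha}\ge b_i^4. \tag{1}$$

To see the upper bound on $b_1$, take a large constant $C$. If $y\ge1$ and $b\le Cy$, then $f(b)\le C\max\{1,\log y\}$. Hence the $j$th term generated is at most $C\log^{(j)}n$.

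Cut the positions into consecutive intervals of length $s_i=\sqrt N/B_i$, called *level-$i$ cells*. Each level refines the previous one, and level-$q$ cells are single positions.

**Lemma 1 (Placement).** *Let $P$ and $Q$ be fixed disjoint sets of positions.*

(a) *If $|P|\le\sqrt N$, then $P$ contains $j$ or more matches with probability at most $2^{-j}$.*

(b) *For constant $j$, at least $j$ matches join $P$ to $Q$ with probability $O((|P||Q|/N)^j)$.*

(c) *The number $J$ of level-1 cells containing a match satisfies $\mathbb E J\le s_1/2$ and $\Pr[J\ge\sqrt N/4]\le2^{-\sqrt N/4}$.*

**Proof:** There are at most $N/2$ matches. Any $j$ of them all lie in $P$ with probability at most $(|P|/N)^{2j}$. They all join $P$ to $Q$ with probability at most $(2|P||Q|/(N-2j)^2)^j$. Union bounds give (a) and (b).

A match lies inside a level-1 cell with probability at most $s_1/N$. This bounds $\mathbb EJ$, as in the Partition Lemma of [3]. For $j=\sqrt N/4$, placing matches one at a time gives

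$$\Pr[J\ge j]\le\binom{N/2}{j}\Big(\frac{s_1}{N-2j}\Big)^j\le\Big(\frac{es_1}{j}\Big)^j=\Big(\frac{4e}{B_1}\Big)^j\le2^{-j}.\qquad\blacksquare$$

### 3.1. Cleaning a Small Set

Put $k=10\log N$. Figure 1 finds the matches in a set $Z$ by the standard COMP and DD rules (see [8]). Whenever it reports success, its answer is correct.

> Make $8k^3$ tests, each containing each element of $Z$ independently with probability $1/(2k)$.
>
> A pair is *cleared* if it lies in a negative test. It is *confirmed* if it lies in a positive test whose other pairs are all cleared.
>
> If every pair in $Z$ is cleared or confirmed, report success and return the confirmed pairs. Otherwise fail.

*Figure 1: Procedure Clean($Z$)*

**Lemma 2.** *If $Z$ contains at most $k$ matches, Clean($Z$) fails with probability at most $N^{-8}$.*

**Proof:** Fix a pair $\{u,v\}\subseteq Z$. Every other match has an end outside this pair. So a test contains $u$, $v$ and no other match with probability at least $(2k)^{-2}\cdot\frac12$. Except with probability $N^2e^{-k}\le N^{-8}$, every pair has such a test. Then all non-matches are cleared and all matches are confirmed. $\blacksquare$

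### 3.2. Narrowing Down Pairs of Cells

Round $i$ produces a list $\mathcal L_i$ of pairs of distinct level-$i$ cells. The first round is shown in Figure 2.

> Make $30Nb_1$ tests, each containing each level-1 cell independently with probability $1/\sqrt N$. Put in $\mathcal L_1$ the pairs of cells that are never together in a negative one of these tests.
>
> If $q\ge2$, run Clean on every level-1 cell in the same round. Afterwards, record the matches it found and delete their chemicals from the cells.
>
> If any call fails, *abort*: test all pairs of chemicals in round 2 and stop.

*Figure 2: Procedure Screen*

By Lemmas 1(a) and 2, an abort has probability $O(N^{-7})$ and adds $o(1)$ to the expected work and cost. We regard all lists as empty after an abort. Otherwise, no cell at any level contains a match after round 1.

Rounds $i=2,\dots,q$ are shown in Figure 3.

> Let $s=s_{i-1}$. Orient the pairs in $\mathcal L_{i-1}$ arbitrarily.
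>
> Split the out-neighbors of each cell $X$ into groups of $s$ cells, with at most one smaller group. If $Z$ is the union of a group, call $(X,Z)$ a *star*.
>
> For each star make $4000\,s\,b_i$ tests. Each test contains each level-$i$ cell of $X$ with probability $1/2$, and each level-$i$ cell of $Z$ with probability $1/(4s)$, independently.
>
> For each star, put in $\mathcal L_i$ the pairs of level-$i$ cells $X'\subseteq X$, $Y'\subseteq Z$ that are never together in a negative test of that star.

*Figure 3: Procedure Refine($i$)*

By induction, every undeleted match joins the two cells of a pair in $\mathcal L_i$. Call a pair of level-$i$ cells *idle* if its union contains no match at the start of round $i$.

**Lemma 3.** *A given pair of level-$i$ cells is both idle and in $\mathcal L_i$ with probability $O(B_i^{-6})$.*

**Proof:** First let $i=1$. By Lemma 1(c), we may assume $J<\sqrt N/4$. Condition on a test containing both cells of an idle pair. A reaction must come from a match with one end in these cells, a match between two other cells, or a match inside another cell. Its probability is at most

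$$\frac{2s_1}{\sqrt N}+\frac N2\cdot\frac1N+\frac{J}{\sqrt N}\le\frac2{256}+\frac12+\frac14<\frac45 .$$

Each test therefore eliminates the pair with probability at least $1/(5N)$. The pair survives with probability at most $e^{-6b_1}$.

Now let $i\ge2$. Let the cells be $X'\subseteq X$ and $Y'\subseteq Y$, where $X$ and $Y$ have level $i-1$. If $X=Y$, the pair is never listed. Otherwise, by Lemma 1(b), except with probability $O(B_i^{-6})$ at most five matches join $Y'$ to $X$ and at most five join $X'$ to $Y$.

Fix such a placement and the earlier rounds. Suppose the pair is idle and, without loss of generality, that $Y\subseteq Z$ for a star $(X,Z)$. A test of this star contains $X'$ and $Y'$ with probability $1/(8s)$. Given this, three kinds of match could make it positive.

- At most five matches join $Y'$ to $X\setminus X'$. The test avoids all their ends in $X$ with probability at least $1/32$.
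- At most $2s$ matches join $X\cup Y'$ to $Z\setminus Y'$. The test includes one of their ends in $Z\setminus Y'$ with probability at most $1/2$.
- At most $s^2/2$ matches lie inside $Z\setminus Y'$, each joining two different cells. The test includes one of them with probability at most $1/32$.

The choices in $X$ and in $Z$ are independent. So each test eliminates the pair with probability at least $\frac1{8s}\cdot\frac1{32}\cdot\frac25=\frac1{640s}$. The pair survives with probability at most $e^{-6b_i}$. $\blacksquare$

There are at most $NB_i^2$ pairs of level-$i$ cells, so the expected number of idle pairs in $\mathcal L_i$ is $O(N/B_i^4)$. The pairs that are not idle number at most $n/2+JN/s_1$ at level 1, and at most $n/2$ at later levels. Hence

$$\mathbb E|\mathcal L_1|=O(N),\qquad \mathbb E|\mathcal L_i|\le n/2+O(N/B_i^4)\quad(i\ge2). \tag{2}$$

### 3.3. The Complete Algorithm

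> **Step 1:** Run Screen.
>
> **Step 2:** Run Refine($i$) for $i=2,\dots,q$.
>
> **Step 3:** For bounded error, output the recorded matches and $\mathcal L_q$. For zero error, first test each pair of $\mathcal L_q$ and discard the negative pairs.

*Figure 4: Algorithm FrugalMatch*

**Step 1:** Each screening test has $\mathbb E|T|^2\le N+s_1\sqrt N\le2N$. By concavity, $\mathbb E|T|^\alpha=O(N^\beta)$. If $q\ge2$, then $B_1=(\log N)^{O(1)}$, so the calls to Clean make $o(N)$ tests, each of size at most $\sqrt N$. This step takes one round, $O(Nb_1)$ work and $O(N^{1+\beta}b_1)$ cost.

**Step 2:** Round $i$ has at most $(N+|\mathcal L_{i-1}|)/s$ stars, so its work is $O(Nb_i)$ by (2). A test takes at most $s$ chemicals from $X$. The number it takes from $Z$ has mean at most $s/4$ and variance at most $s^2/4$. Thus $\mathbb E|T|^\alpha=O(s^\alpha)$, and by (1) the round costs

$$O(Nb_is^\alpha)=O(N^{1+\beta}b_i/B_{i-1}^\alpha)=O(N^{1+\beta}/b_i^3).$$

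The $b_i$ grow at least geometrically. So this step takes $q-1$ rounds, $O(N\log N)$ work and $O(N^{1+\beta})$ cost.

**Step 3:** The list $\mathcal L_q$ consists of all undeleted matches and, in expectation, $O(1/N)$ idle pairs. The first version therefore errs with probability $O(1/N)$. The second is always correct and takes one more round, with $O(N)$ work and cost.

By (1), this proves the upper bound of Theorem 1. Choosing the parameters for $r-1$ proves the upper bound of Theorem 2.

### 3.4. Bringing the Work Down to $0.5\,n\log n$

To prove Theorem 3, choose the parameters for $r-2$. Since $r\ge5$ and $n$ is large, $q\ge3$. Run only rounds $1,\dots,q-1$. Their work is $O(Nb_{q-1})=O(n\log\log n)$ and their cost is $O(n^{1+\beta}\log^{(r-2)}n)$.

Put $s=s_{q-1}$ and $B=B_{q-1}$. By (1), $B^\alpha=\Omega(\log^4N)$ and $B=\Omega(\log^2N)$. We finish in three rounds.

The first uses the binary search of [3] with a constant-weight code, as in [1]. Let $\ell$ be the least even integer with $\binom{\ell}{\ell/2}\ge s$, so $\ell\le0.5\log n+O(\log\log n)$. For each $\{X,Y\}\in\mathcal L_{q-1}$, label the elements of $Y$ by distinct $\ell/2$-subsets of $\{1,\dots,\ell\}$. For each $j$, test $X$ together with the elements whose label contains $j$. Do the same with $X$ and $Y$ exchanged.

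Since neither cell contains a match, the positive indices form the union of the labels of the elements matched into the other cell. This tells us whether zero, one or several matches join $X$ to $Y$, and identifies the match if there is just one. By (2), the work is at most $0.5\,n\log n+O(n\log\log n)$. The cost is $O(Ns^\alpha\log N)=O(N^{1+\beta})$.

The second round runs Clean($X\cup Y$) on each pair with several matches. By Lemma 1(b), the expected number of these pairs is $NB^2\cdot O(B^{-4})=O(N/\log^4N)$. This round makes an expected $O(N/\log N)$ tests, each of size at most $\sqrt N$.

By Lemmas 1(a) and 2, some call fails with probability only $O(N^{-6})$. In that case the third round tests all pairs. The total number of rounds is at most $q+2\le r$, which proves Theorem 3.

## 4. Lower Bounds

Let $\mathrm{Ent}$ be the binary entropy function. Since $0<\beta<1$, there is a constant $c\ge1$ with

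$$\mathrm{Ent}(p)\le cp^\beta\quad(0\le p\le1),\qquad \ln(1+y)\le cy^{1-\beta}\quad(y>0).$$

Both proofs compare the progress of the algorithm with a tower of exponentials. Given $V\ge1$, define

$$u_1=KV,\qquad u_i=2^{u_{i-1}},$$

where $K\ge64c$ is a sufficiently large constant. Each term is at least twice the previous one, so

$$2^{i+4}cV\le u_{i-1}\qquad(i\ge2). \tag{3}$$

### 4.1. Algorithms with Bounded Error

Let $m=n/2$, and consider the $m!$ perfect matchings between two fixed halves. Suppose an algorithm has cost $W/6$. By Markov's inequality, on each input it is both correct and spends at most $W$ with probability at least $1/2$. Fix its coins so that this holds on a family $\mathcal F_0$ of at least $m!/2\ge(m/4)^m$ matchings.

A *state* consists of a nonempty family $\mathcal F\subseteq\mathcal F_0$ whose members have given the same answers so far, and a set $R$ of matches common to all of them. Its *deficit* is

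$$D=(m-|R|)\log m-\log|\mathcal F|.$$

We have $D\ge0$, because $|\mathcal F|\le(m-|R|)!$. The initial state $(\mathcal F_0,\emptyset)$ has deficit at most $2m$. When the algorithm stops, every state has $|\mathcal F|=1$.

Before each round we fix some matches so that no other pair is too likely to be a match. This device comes from the dense restrictions of [6] and the spread approximations of [7].

**Lemma 4 (One Round).** *Let $(\mathcal F,R)$ have deficit $D$, let the next round cost $w$, and let $\lambda>0$. After that round there is a state $(\mathcal F',R\cup S)$, with $\mathcal F'\subseteq\mathcal F$ and $S\cap R=\emptyset$, whose deficit $D'$ satisfies*

$$|S|\le D/\lambda,\qquad D'\le D-\lambda|S|+c\,2^{\beta\lambda}w/m^\beta .$$

**Proof:** Write $\mathcal F_S$ for the members of $\mathcal F$ that contain $S$. Choose a maximal set $S$ of pairs outside $R$ such that

$$|\mathcal F_S|\ge(2^\lambda/m)^{|S|}|\mathcal F|.$$

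Such a set exists because the empty set satisfies the inequality. The state $(\mathcal F_S,R\cup S)$ has deficit at most $D-\lambda|S|$. Since deficits are nonnegative, $|S|\le D/\lambda$.

Draw a matching uniformly from $\mathcal F_S$. By maximality, each pair outside $R\cup S$ is a match with probability less than $2^\lambda/m$. A test containing a pair of $R\cup S$ is always positive. Any other test $T$ is positive with probability at most $|T|^22^\lambda/m$. The answers of the round therefore have joint entropy at most

$$\sum_Tc\,(|T|^22^\lambda/m)^\beta=c\,2^{\beta\lambda}w/m^\beta .$$

A random variable of entropy at most $t$ takes some value with probability at least $2^{-t}$. Let $\mathcal F'$ consist of the members of $\mathcal F_S$ that give the most likely answers. $\blacksquare$

**Any number of rounds.** Apply Lemma 4 with $\lambda=3$ in every round. The final family lies in $\mathcal F_0$, so the costs of the rounds add up to at most $W$. The final state satisfies

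$$3m\le(m-|R|)\log m+3|R|=D+3|R|\le2m+8cW/m^\beta .$$

Thus, however many rounds are used,

$$W\ge m^{1+\beta}/(8c). \tag{4}$$

**At most $r$ rounds.** Add empty rounds if necessary, and put $V=\max\{1,W/m^{1+\beta}\}$. Apply Lemma 4 with $\lambda=8$ in round 1 and $\lambda=u_{i-1}$ in round $i\ge2$. We claim that the deficit after round $i$ satisfies

$$D_i\le m\,u_i/2^{i+2}.$$

For $i=1$ we have $D_1\le2m+256cVm\le mu_1/8$, since $K$ is large. For $i\ge2$, write $u=u_{i-1}$. Induction and (3) give

$$2^{i+2}D_i/m\le2u+2^{i+2}cV2^{\beta u}\le2u+u2^{\beta u}\le2^u,$$

where the last inequality uses $u\ge K$ and $\beta<1$. This proves the claim.

Consequently round $i$ fixes at most $m/2^{i+1}$ matches, and the final state has $|R|\le m/2$. Then $D_r\ge(m/2)\log m$, so $u_r\ge\log n$. Taking $r-1$ logarithms gives $KV\ge\log^{(r)}n$. By (4), $V=O(W/m^{1+\beta})$. This completes the proof of Theorem 1.

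### 4.2. Algorithms with Zero Error

The previous argument does not charge the algorithm for making sure that no match was overlooked. We now show that, after $r-1$ cheap rounds, there are in expectation many pairs that could each be added to the matching without changing any answer. Checking all of them in one round is expensive.

Fix a graph $H$ on the chemicals and one round of tests. Write $|H|$ for the number of edges and $h(T)$ for the number of edges inside $T$. The *volume* of the tests is $\sum_T|T|$. Call an edge $e$ *light* if

$$\sum_{T\supseteq e}|T|/h(T)\le1/4 .$$

**Lemma 5 (Light Edges).**

(a) *The number of edges that are not light is at most four times the volume.*

(b) *The tests containing a light edge can be ordered $T_1,\dots,T_d$ so that, for each $j$, any $2j$ vertices meet at most half of the edges inside $T_j$.*

(c) *If some edge is light, two different matchings in $H$ give the same answers.*

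**Proof:** Summing the defining expression over all edges gives at most the volume, which proves (a).

For (b), order the tests by nonincreasing $|T|/h(T)$. Then $j|T_j|/h(T_j)\le1/4$. Any $2j$ vertices meet at most $2j|T_j|\le h(T_j)/2$ edges inside $T_j$.

For (c), let $e$ be light. By (b) we can successively choose edges $f_j\subseteq T_j$ disjoint from $e,f_1,\dots,f_{j-1}$. Adding $e$ to $\{f_1,\dots,f_d\}$ changes no answer. $\blacksquare$

**A random matching.** Let $H_0$ be the complete bipartite graph between the two halves. A *colored edge* is an edge of $H_0$ with a color $i\in\{1,\dots,r-1\}$, and its weight is $x_i=2^{-i}/(4n)$. For a set $\mathcal E$ of colored edges, let $\mu_{\mathcal E}$ choose a vertex-disjoint subset of $\mathcal E$ with probability proportional to the product of its weights. This is a monomer–dimer distribution, and we need two of its properties.

**(P1)** Any two vertices are both uncovered with probability at least $1/2$. Indeed, deleting a colored edge is an injection on the matchings that contain it, so the probability that it is present is at most its weight. The weights at a vertex add up to at most $1/4$.

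**(P2)** Suppose we inspect colored edges adaptively, learning whether each is present. Given the outcome, the uninspected part has distribution $\mu_{\mathcal E'}$, where $\mathcal E'$ consists of the uninspected colored edges that share no vertex with those found. This follows from the product form of the weights.

Draw $M$ from this distribution on all colored edges. The hidden matching is $M$ with the colors forgotten.

Let a zero-error algorithm have cost $W$, and now put $V=\max\{1,W/n^{1+\beta}\}$. Fix its coins so that its expected cost on $M$ is at most $Vn^{1+\beta}$. Let $\eta=\min\{\beta,1-\beta\}$. We have $|T|\le|T|^\alpha$ if $\alpha\ge1$, and $|T|\le n^{1-\alpha}|T|^\alpha$ otherwise. In both cases,

$$\mathbb E[\text{total volume}]\le Vn^{2-\eta}. \tag{5}$$

**Revealing one color per round.** We inspect $M$ in stages $i=1,\dots,r-1$. After stage $i$ we have a revealed part $R_i\subseteq M$ and a graph $H_i$ whose edges share no vertex with $R_i$. They satisfy the following invariants.

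1. Given all inspections so far, $M\setminus R_i$ has distribution $\mu_{\mathcal E}$, where $\mathcal E$ consists of the edges of $H_i$ in the colors greater than $i$.
2. All matchings $R_i\cup M'$, with $M'$ a matching in $H_i$, give the same answers in rounds $1,\dots,i$.

Start with $R_0=\emptyset$. By the second invariant, the tests of round $i$ are determined before stage $i$.

In stage $i$, first inspect all edges of $H_{i-1}$ in color $i$. Call a test of round $i$ *hit* if it contains one that is present. Next inspect, in all remaining colors, the edges of $H_{i-1}$ that lie in some test that is not hit. Add everything found to $R_{i-1}$ to obtain $R_i$. Let $H_i$ consist of the edges of $H_{i-1}$ that share no vertex with $R_i$ and all of whose round-$i$ tests are hit.

The first invariant follows from (P2). The second holds by induction for the earlier rounds. It holds for round $i$ because any test containing an edge of $H_i$ also contains an edge of $R_i$.

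The next lemma plays the role of the bound on undetermined items in the two-stage group testing argument of Mézard and Toninelli [9]. Their bound uses positive correlation under a product distribution. The edges of a matching are not independent, so we use an insertion argument.

**Lemma 6 (Survival).** *Condition on the stages before $i$. Define $h$ and lightness from $H_{i-1}$ and the tests of round $i$. Every light edge $e$ satisfies*

$$\Pr[e\in H_i]\ge\tfrac12\exp(-z(e)),\qquad\text{where}\quad z(e)=\sum_{T\supseteq e}\ln\Big(1+\frac4{x_ih(T)}\Big).$$

**Proof:** Order the tests containing $e$ as in Lemma 5(b). Let $A_j$ be the event that both ends of $e$ are uncovered and $T_1,\dots,T_j$ are hit. Then $\Pr[A_0]\ge1/2$ by (P1), and $A_d$ implies $e\in H_i$.

Fix $j$ and put $Q=A_{j-1}\setminus A_j$. Call an edge of $H_{i-1}$ inside $T_j$ *free* if it shares no vertex with $e$ or with $M$. We claim that, given $Q$, the expected number of free edges is at least $h(T_j)/4$.

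To see this, inspect all colored edges meeting $e$ and all edges of color $i$ inside $T_j$. For each $a<j$, also inspect the edges of color $i$ inside $T_a$ in a fixed order, stopping at the first one present. These inspections decide whether $Q$ occurs. If it does, they find at most $j-1$ edges, which together with $e$ cover at most $2j$ vertices. By Lemma 5(b), at least $h(T_j)/2$ edges inside $T_j$ avoid these vertices. By (P2) and (P1), each is free with conditional probability at least $1/2$. The claim follows.

Now take a colored matching in $Q$ and insert a free edge in color $i$. The result lies in $A_j$, and its probability is $x_i$ times that of the original. The inserted edge is the only edge of color $i$ inside $T_j$, so the result determines both the original matching and the edge. Hence

$$\Pr[A_j]\ge\frac{x_ih(T_j)}4\big(\Pr[A_{j-1}]-\Pr[A_j]\big).$$

Equivalently, $\Pr[A_j]\ge\Pr[A_{j-1}]\big/\big(1+4/(x_ih(T_j))\big)$. Multiplying over $j$ proves the lemma. $\blacksquare$

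**Counting the survivors.** Define $z(e)$ by the same formula for every edge of $H_{i-1}$. Since $4/x_i=2^{i+4}n$ and $h(T)\le|T|^2$,

$$\sum_ez(e)=\sum_{T:\,h(T)>0}h(T)\ln\Big(1+\frac4{x_ih(T)}\Big)\le2^{i+4}c\,n^{1-\beta}\sum_T|T|^\alpha .$$

The expectation of this sum is at most $2^{i+4}cVn^2$.

Let $g_i=\mathbb E|H_i|$. Sum the bound of Lemma 6 over all edges of $H_{i-1}$. By Lemma 5(a) and (5), the edges that are not light contribute at most $2Vn^{2-\eta}$ in expectation, and we subtract this amount. Jensen's inequality, applied jointly over the earlier stages and the edge $e$, gives

$$g_i\ge\frac{g_{i-1}}2\exp\Big(-\frac{2^{i+4}cVn^2}{g_{i-1}}\Big)-2Vn^{2-\eta}. \tag{6}$$

The last round must distinguish all the matchings in the second invariant. By Lemma 5(c), it leaves no edge of $H_{r-1}$ light. So Lemma 5(a) and (5) give

$$g_{r-1}\le4Vn^{2-\eta}. \tag{7}$$

Suppose that $u_{r-1}\le\eta\log n$. Then $V\le\log n$, and for $1\le i\le r-1$,

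$$n^22^{-u_i/2}\ge n^{2-\eta/2}>4Vn^{2-\eta}. \tag{8}$$

We show by induction that $g_i\ge n^22^{-u_i/2}$. By (8), it suffices that the first term on the right of (6) is at least $2n^22^{-u_i/2}$.

For $i=1$ we have $g_0=n^2/4$. The term is then $(n^2/8)\exp(-128cV)$, which suffices because $K$ is large. For $i\ge2$, write $u=u_{i-1}$. The term increases with $g_{i-1}$, so by induction and (3) it is at least

$$\tfrac12\,n^2\,2^{-u/2}\exp(-u2^{u/2})\ge2n^2\,2^{-2^u/2},$$

again because $u\ge K$. This completes the induction. At $i=r-1$ it contradicts (7) and (8).

Therefore $u_{r-1}/\eta>\log n$. Since $1/\eta\ge2$, we have $u_i/\eta\le2^{u_{i-1}/\eta}$. Taking $r-2$ logarithms gives $KV/\eta\ge\log^{(r-1)}n$. The bound for any number of rounds in Section 4.1 shows that $W=\Omega(n^{1+\beta})$, so $V=O(W/n^{1+\beta})$. This completes the proof of Theorem 2.

## 5. Discussion

When only tubes are counted, one randomized round is as good as many, up to a constant factor. When a tube of size $t$ costs $t^\alpha$ with $0<\alpha<2$, additional rounds keep helping until there are about $\log^*n$ of them. In particular, the $n^{3/2}\log n$ aliquots of Algorithm Match are the right order for two zero-error rounds, while three rounds need only order $n^{3/2}\log\log n$. The results are asymptotic, and we have not tuned the constants for laboratory use. Several questions remain.

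- The lower bound of Theorem 2 applies to deterministic algorithms. Can they attain it?
- The proof of that bound uses unmatched chemicals. Does zero error still cost a round when the matching is known to be perfect?
- Theorem 3 spends one more round than Theorem 2 to reach the same cost with work $(0.5+o(1))\,n\log n$. Is that round necessary?
- Our algorithm controls total consumption. Can a bounded-error $r$-round algorithm use every individual primer only $O(\sqrt n\log^{(r)}n)$ times?
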